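\documentclass{amsart}
\usepackage{amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\var}{var}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A telescoping proof for shifted KDEs]{A telescoping proof of the asymptotics of shifted kernel density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the expansions of Hoffmann and Jones for the mean and variance of shifted sample-smoothing estimators. The coefficients and the error bound both come from one sum whose derivative telescopes. The proof needs no contour integrals, no test functions and no expansion of an inverse function, and it applies to kernels of every order. The theorem for shifted balloon estimators is a special case. We state the regularity conditions that the original theorems leave implicit and show by example that they cannot be dropped.
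\end{abstract}

\maketitle

\section{Introduction}

A kernel density estimator (KDE) recovers a density $f$ from i.i.d.\ samples $X_1,\ldots,X_n$ by averaging rescaled copies of a kernel $K$,
\[
\hat f(x)=\frac{1}{nh}\sum_{i=1}^n K\left(\frac{X_i-x}{h}\right).
\]
For a fixed bandwidth $h$, its bias follows from a linear substitution and Taylor's formula. If each sample has its own bandwidth and shift, the substitution is nonlinear and the coefficients are harder to find. They are given by the main theorem of Hoffmann and Jones \cite[Theorem~2]{HJ}, which we reprove here. Three strands of earlier work bear on the proof.

\emph{Variable-bandwidth KDEs:} Bias formulae for sample-dependent bandwidths were obtained by Hall \cite{Hall} and by Terrell and Scott \cite{TS}. The most economical earlier proof known to us is that of McKay \cite{McKay} and Jones et al.\ \cite[Theorem~A.1]{JMH}, as presented by Gin\'e and Sang \cite[Proposition~1]{GS}. It has two stages. The substitution is first inverted and the inverse expanded, uniformly in the evaluation point, which gives an expansion with unknown coefficients. The mean is then integrated against a test function, expanded again and integrated by parts to identify them.

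\emph{Shifted KDEs:} Samiuddin and El-Sayyad reduced bias by displacing the samples \cite{SE}, and Jones et al.\ combined this device with variable bandwidths \cite{JMH}. Hoffmann and Jones treated kernels of order $p$ \cite{HJ}. They invert the substitution, represent the integrand by a contour integral, sum a series of residues and integrate that series term by term. These steps presuppose analytic functions and a kernel with moments of all orders.

\emph{Lagrange's series:} Underlying both calculations is Lagrange's expansion for a solution of $y=x+w(y)$ \cite{Lagrange}. Integral remainders for it date from the nineteenth century; see, for instance, Zolotarev \cite{Zol}. Krantz and Parks \cite{KP} and Beale \cite{Beale} deduced versions for finitely differentiable functions from the analytic theorem.

We use a finite form of Lagrange's series that follows in a few lines by moving the base point, as in the textbook proof of Taylor's theorem. We claim no priority for the identity itself. Our contribution is to use it in place of Taylor's formula, after which the fixed-bandwidth argument goes through in a single stage. Section~\ref{sec:prelim} fixes notation and assumptions. Sections~\ref{sec:balloon} and \ref{sec:smoothing} state the theorems, Section~\ref{sec:application} applies the results to two asymmetric kernels, and Section~\ref{sec:discussion} compares the proofs. The complete argument is in Appendix~\ref{app:proofs}.

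\section{Preliminaries}\label{sec:prelim}

Let $f$ be a density on an open interval $D$, such as the real line or the positive half-line, and fix an evaluation point $x\in D$. Each estimator below has the form $\hat f(x)=n^{-1}\sum_i W(X_i)$ for some weight function $W$. Writing $\langle\cdot\rangle$ for expectation, independence gives
\begin{equation}\label{eq:moments}
\langle\hat f(x)\rangle=\int_D dy\,Wf,\qquad
n\var\hat f(x)=\int_D dy\,W^2f-\langle\hat f(x)\rangle^2 .
\end{equation}
Integrals without limits extend over the real line, and all functions are Borel measurable.

\begin{defn}\label{def:kernel}
Let $p\ge1$ be an integer. A function $K$ is an order-$p$ kernel if $\int dz\,|K(z)|(1+|z|)^p$ and $\kappa=\int dz\,K^2(z)$ are finite and
\[
\int dz\,K(z)z^k=\begin{cases}1&\text{if }k=0,\,p,\\0&\text{if }0<k<p.\end{cases}
\]
\end{defn}

This is the definition in \cite{HJ}, except that we allow $K$ to change sign, as it must when $p>2$.

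The bandwidth $h>0$ and the shift parameter $\delta$ are functions on $D$ that may depend on $n$. We write
\[
\eps=h(x),\qquad s=h^p\delta,
\]
and assume that $\eps\to0$ as $n\to\infty$. The small-bandwidth limit is understood as follows.
\begin{itemize}
\item[(R)] On a fixed neighbourhood of $x$, the functions $f$, $h/\eps$ and $\delta$ are of class $C^{p+1}$, and their derivatives of orders $0,\ldots,p+1$ are bounded uniformly in $n$.
\end{itemize}
If $h$ is a small multiple of a fixed function and $\delta$ is fixed, (R) only asks for smoothness near $x$.

The coefficients in \cite{HJ} are infinite series, of which only finitely many terms affect the expansion. To give the full series a meaning, and for no other purpose, we use the analytic counterpart of (R).
\begin{itemize}
\item[(A)] For some $r>0$, the quantity $|g|_r=\sum_{i\ge0}|g^{(i)}(x)|\,r^i/i!$ is bounded uniformly in $n$ for $g=f$, $h/\eps$ and $\delta$.
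\end{itemize}

Samples far from $x$ can be controlled through either the kernel or the density. The condition on the kernel is
\begin{equation}\label{eq:tailK}
|z|^{p+1}K(z)\to0\quad\text{as }|z|\to\infty .
\end{equation}
Every order-$p$ kernel for which $|K|$ is eventually monotonic in both tails satisfies it, because then $|z|^{p+1}|K(z)|\le2^{p+1}\int_{|u|\ge|z|/2}du\,|u|^p|K(u)|$ for large $|z|$. This includes the Gaussian and all compactly supported kernels. The alternative condition on the density, which admits every order-$p$ kernel, is given in each theorem.

\section{Shifted balloon estimator}\label{sec:balloon}

We begin with the estimator whose bandwidth and shift are read off at the evaluation point.

\begin{defn}
The shifted balloon estimator is
\[
\hat f(x)=\frac1n\sum_{i=1}^n\frac1{h(x)}K\left(\frac{X_i-x-h^p(x)\delta(x)}{h(x)}\right),
\]
where $K$ is an order-$p$ kernel and $\delta(x)$ is bounded in $n$.
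\end{defn}

\begin{thm}[{\cite[Theorem~1]{HJ}}]\label{thm:balloon}
Let $f$ be of class $C^{p+1}$ near $x$, and suppose that Eq.~\eqref{eq:tailK} holds or that $f$ is bounded. Then
\begin{align*}
\langle\hat f(x)\rangle&=A_0+A_p+o(\eps^p),\\
\var\hat f(x)&=\frac{\kappa f(x)}{n\eps}+o\left(n^{-1}\eps^{-1}\right),\\
\text{where}\quad A_k&=h^k(x)\sum_{j=k}^{M}\frac{f^{(j)}(x)}{k!\,(j-k)!}\left[h^p(x)\delta(x)\right]^{j-k}
\end{align*}
and $M=p$. If $f$ is analytic at $x$, the same holds with $M=\infty$.
\end{thm}

Appendix~\ref{app:proofs} obtains this result as a special case of Theorem~\ref{thm:smoothing}. Keeping the terms up to order $\eps^p$ gives
\[
\bias\hat f(x)=h^p(x)\left(\delta(x)f'(x)+\frac{f^{(p)}(x)}{p!}\right)+o(\eps^p).
\]

\section{Shifted sample-smoothing estimators}\label{sec:smoothing}

The main theorem concerns the estimator whose bandwidth and shift are read off at the samples.

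\begin{defn}
The shifted sample-smoothing estimator is
\[
\hat f(x)=\frac1n\sum_{i=1}^n\frac1{h(X_i)}K\left(\frac{X_i-x+h^p(X_i)\delta(X_i)}{h(X_i)}\right),
\]
where $K$ is an order-$p$ kernel.
\end{defn}

Its weight function is $W=K(\zeta)/h$, where $\zeta=\zeta_x$ and
\[
\zeta_u(y)=\frac{y-u+s(y)}{h(y)} .
\]

\begin{thm}[{\cite[Theorem~2]{HJ}}]\label{thm:smoothing}
Assume \textup{(R)}, and let $\zeta_u$ be monotonic on $D$ for every $u\in D$. Suppose that Eq.~\eqref{eq:tailK} holds, or else that $\zeta$ is of class $C^1$ and
\begin{equation}\label{eq:tailf}
f\max(1,\eps/h)\le C\,h\,|\zeta'|\quad\text{on }D
\end{equation}
with $C$ independent of $n$. Then
\begin{align}
\langle\hat f(x)\rangle&=B_0+B_p+o(\eps^p),\label{eq:mean}\\
\var\hat f(x)&=\frac{\kappa f(x)}{n\eps}+o\left(n^{-1}\eps^{-1}\right),\label{eq:var}\\
\text{where}\quad B_k&=\sum_{j=k}^{M}\frac{1}{k!\,(j-k)!}\left(f\,h^{k+p(j-k)}(-\delta)^{j-k}\right)^{(j)}(x)\nonumber
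\end{align}
and $M=p$. Under \textup{(A)}, the series with $M=\infty$ converge absolutely for large $n$, and Eq.~\eqref{eq:mean} holds for them as well.
\end{thm}

The proof is in Appendix~\ref{app:proofs}. For constant $h$ and $\delta$, Eq.~\eqref{eq:tailf} says that $f$ is bounded. Since the terms of $B_0$ with $j\ge2$ are $O(\eps^{2p})$, the theorem yields
\begin{equation}\label{eq:bias}
\bias\hat f(x)=-(fh^p\delta)'(x)+\frac1{p!}(fh^p)^{(p)}(x)+o(\eps^p).
\end{equation}

The statement in \cite{HJ} mentions neither (R) nor a tail condition. Appendix~\ref{app:examples} shows that it is false if either is omitted, even for analytic $f$, $h$ and $\delta$. The proof is also not tied to our choice of tail conditions. Under (R) alone, it shows that Eqs.~\eqref{eq:mean} and \eqref{eq:var} hold \emph{if and only if} distant samples are negligible in the sense of Eq.~\eqref{eq:far}. Monotonicity and the tail condition serve only to verify this.

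\section{Application}\label{sec:application}

Let $D=(0,\infty)$, let $f$ be of class $C^3$ near $x>0$, and let $\sigma\to0$. We take $K$ to be the standard normal density, so that $p=2$ and $\kappa=1/(2\sqrt\pi)$.

\subsection{Gaussian approximation of the gamma kernel}

Hoffmann and Jones approximate the proper gamma estimator by the sample-smoothing estimator with $h(y)=\sigma\sqrt{y+\sigma^2}$ and $\delta(y)=1/(y+\sigma^2)$. Condition (R) holds, and $\sigma\zeta_u=\sqrt{y+\sigma^2}-u/\sqrt{y+\sigma^2}$ increases with $y$ for every $u>0$. For this approximation, Eqs.~\eqref{eq:bias} and \eqref{eq:var} return their expressions
\[
\bias\hat f(x)=\frac{\sigma^2x}{2}f''(x)+o(\sigma^2),\qquad
\var\hat f(x)=\frac{f(x)+o(1)}{2n\sigma\sqrt{\pi x}} .
\]

\subsection{The proper inverse Gaussian kernel}

This case is left out of \cite[Table~2]{HJ} because its Gaussian approximation violates monotonicity. No approximation is needed, however. With $h(y)=\sigma\sqrt x\,y$ and $\delta=0$, the exact weight function is
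\[
W(y)=\frac{1}{\sigma\sqrt{2\pi x^3}}\exp\left(-\frac{(x-y)^2}{2\sigma^2xy^2}\right)=\frac yx\,\frac{K(\zeta(y))}{h(y)} .
\]
Outside any fixed neighbourhood of $x$, the ratio $|x-y|/y$ is bounded away from zero, so $W$ is uniformly smaller than every power of $\sigma$. Near $x$, we apply Lemma~\ref{lem:integral} below with $\theta(y)=yf(y)/x$, first for $(\phi,N)=(K,2)$ and then for $(\phi,N)=(K^2,0)$. The result is
\[
\bias\hat f(x)=\frac{\sigma^2}{2}\frac{d^2}{dx^2}\left(x^3f(x)\right)+o(\sigma^2),\qquad
\var\hat f(x)=\frac{f(x)+o(1)}{2\sqrt\pi\,n\sigma x^{3/2}} .
\]

\section{Discussion}\label{sec:discussion}

We have derived both theorems of \cite{HJ} from one telescoping identity, the substitution rule and dominated convergence. Compared with the original proof, the contour, the residues and the termwise integration of an infinite series have gone, and the kernel needs only $p$ moments. Compared with McKay's proof, there is no inverse function to expand, no uniformity in the evaluation point to establish, and no second expansion to identify the coefficients. The shift costs nothing extra, because it enters together with the bandwidth through the single function $w=zh-s$.

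Given more derivatives and moments, Lemma~\ref{lem:integral} expands the contribution of nearby samples to any order. Like the theorems it proves, the argument is univariate, whereas the test-function method is also available in several dimensions \cite{GS}.

\appendix

\section{Proofs}\label{app:proofs}

For a compact interval $I$ and an integer $N\ge0$, let $\|g\|=\max_{0\le i\le N+1}\sup_I|g^{(i)}|$.

\begin{lem}\label{lem:telescope}
Let $\theta,w\in C^{N+1}(I)$, and let $x,y\in I$ satisfy $y=x+w(y)$. Then
\[
\theta(y)\sum_{j=0}^Nw'(y)^j=\sum_{j=0}^N\frac{(\theta w^j)^{(j)}(x)}{j!}+R,
\qquad |R|\le C_N\|\theta\|\,\|w\|^{N+1},
\]
where $C_N$ depends only on $N$.
\end{lem}

\begin{proof}
For $t$ between $x$ and $y$, let $v_t$ be the function $\tau\mapsto w(\tau)+x-t$, and put
\[
T_j(t)=\frac{(\theta v_t^j)^{(j)}(t)}{j!},\qquad
U_j(t)=\frac{(\theta v_t^j)^{(j+1)}(t)}{j!},\qquad U_{-1}=0 .
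\]
The derivatives are taken in $\tau$ and then evaluated at $\tau=t$. Since $\partial_tv_t=-1$, the chain rule gives $T_j'=U_j-U_{j-1}$. Summing over $j$ and integrating,
\[
\sum_{j=0}^NT_j(y)=\sum_{j=0}^NT_j(x)+\int_x^ydt\,U_N(t).
\]
At $t=x$ we have $v_x=w$. At $t=y$ we have $v_y(y)=0$, so the only terms of the product rule that survive are the $j!$ terms in which each factor $v_y$ is differentiated once. Hence $T_j(y)=\theta(y)w'(y)^j$, and $R$ is the integral. Finally, $|t-x|\le|y-x|=|w(y)|\le\|w\|$. Thus $\|v_t\|\le2\|w\|$, and $|U_N|\le C_N\|\theta\|\,\|w\|^N$ on a range of integration of length at most $\|w\|$.
\end{proof}

For constant $w$, the identity just proved is Taylor's formula with integral remainder.

From now on (R) is in force, $n$ is large, and $c$, $C$ denote positive constants independent of $n$, $y$ and $z$. Near $x$, put
\[
J=h\zeta'=1+s'-(y-x+s)\,h'/h .
\]
The function $h/\eps$ equals one at $x$ and has a bounded derivative, while $s$ and $s'$ are $O(\eps^p)$. We can therefore fix $I=[x-2\eta,x+2\eta]\subset D$, independent of $n$ and within the neighbourhood in (R), on which $h\ge\eps/2$, $J\ge1/2$ and $|s|\le\eta/2$. Then $\zeta$ increases on $I$, and its values at the endpoints show that
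\begin{equation}\label{eq:range}
[-c/\eps,\,c/\eps]\subset\zeta(I)\subset[-C/\eps,\,C/\eps].
\end{equation}

\begin{lem}\label{lem:integral}
Let $\theta$, $h/\eps$ and $\delta$ be bounded in $C^{N+1}(I)$ uniformly in $n$, and let $\int dz\,|\phi(z)|(1+|z|)^N<\infty$. Then
\begin{align*}
L=\int_I\frac{dy}{h(y)}\,\phi(\zeta(y))\,\theta(y)&=\int dz\,\phi(z)P(z)+o(\eps^N),\\
\text{where}\quad P(z)&=\sum_{j=0}^N\frac1{j!}\left(\theta\,(zh-s)^j\right)^{(j)}(x).
\end{align*}
\end{lem}

\begin{proof}
Write $\rho=\eps(1+|z|)$. Given $y\in I$, fix the number $z=\zeta(y)$ and consider the function $w=zh-s$. It satisfies
\[
y=x+w(y),\qquad 1-w'(y)=J(y)\ge\tfrac12,\qquad \|w\|\le C\rho .
\]
The geometric sum in Lemma~\ref{lem:telescope} equals $(1-w'(y)^{N+1})/J(y)$, so
\[
\theta(y)/J(y)=P(z)+O(\rho^{N+1})
\]
uniformly on $I$. Because $dy/h=dz/J$, it follows that
\[
L=\int_{\zeta(I)}dz\,\phi(z)\left[P(z)+O(\rho^{N+1})\right].
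\]
By Eq.~\eqref{eq:range}, $\rho\le C$ on $\zeta(I)$. Outside $\zeta(I)$ we have $\rho\ge c$, and hence $|P(z)|\le C\rho^N$. Therefore
\[
\left|L-\int dz\,\phi(z)P(z)\right|\le C\eps^N\int dz\,|\phi(z)|(1+|z|)^N\min(1,\rho),
\]
and the last integral tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothing}]
\emph{Nearby samples:} Apply Lemma~\ref{lem:integral} with $(\phi,\theta,N)=(K,f,p)$. By the binomial theorem, $P(z)=\sum_{k=0}^pB_kz^k$ with $M=p$. Apply it again with $(\phi,\theta,N)=(K^2,\eps f/h,0)$, for which $P=f(x)$. Definition~\ref{def:kernel} then gives
\begin{equation}\label{eq:near}
\int_Idy\,Wf=B_0+B_p+o(\eps^p),\qquad \eps\int_Idy\,W^2f=\kappa f(x)+o(1).
\end{equation}
Since $B_0+B_p$ is bounded, Eq.~\eqref{eq:moments} shows that Eqs.~\eqref{eq:mean} and \eqref{eq:var} are together equivalent to
\begin{equation}\label{eq:far}
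\int_{D\setminus I}dy\,Wf=o(\eps^p),\qquad \eps\int_{D\setminus I}dy\,W^2f=o(1).
\end{equation}

\emph{Distant samples:} We adapt Parzen's fixed-bandwidth estimate \cite{Parzen}. For $|u-x|\le\eta$, the monotonic function $\zeta_u$ is negative at the left end of $I$ and positive at the right end. It is thus non-decreasing and keeps these signs beyond the ends. Taking $u=x$ and using Eq.~\eqref{eq:range}, and then taking $u=x\pm\eta$, we find
\[
|\zeta|\ge c/\eps\quad\text{and}\quad h|\zeta|=|y-x+s|\ge\eta\qquad\text{on }D\setminus I .
\]
If Eq.~\eqref{eq:tailK} holds, then $|W|\le|\zeta K(\zeta)|/\eta=o(\eps^p)$ uniformly on $D\setminus I$, and Eq.~\eqref{eq:far} follows because $f$ is a density. If Eq.~\eqref{eq:tailf} holds, the substitution $z=\zeta(y)$ bounds the absolute values of the two left-hand sides in Eq.~\eqref{eq:far} by
\[
C\int_{|z|\ge c/\eps}dz\,|K(z)|=o(\eps^p)\quad\text{and}\quad C\int_{|z|\ge c/\eps}dz\,K^2(z)=o(1).
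\]

\emph{The full series:} The product rule gives $|g_1g_2|_r\le|g_1|_r|g_2|_r$. Under (A), both $|h|_r$ and $|s|_r$ are therefore $O(\eps)$, and the $j^{\text{th}}$ term of $B_k$ has absolute value at most
\[
\binom jk r^{-j}\,|f|_r\,|h|_r^k\,|s|_r^{j-k}\le|f|_r\,(C\eps)^j .
\]
The series converges absolutely for large $n$, and its terms with $j>p$ sum to $O(\eps^{p+1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balloon}]
At the point $x$, the balloon estimator equals the sample-smoothing estimator with constant bandwidth $h(x)$ and constant shift parameter $-\delta(x)$. For this choice (R) holds, each $\zeta_u$ is affine, Eq.~\eqref{eq:tailf} says that $f$ is bounded, and $B_k=A_k$. Condition (A) holds if $f$ is analytic at $x$. Theorem~\ref{thm:smoothing} now applies.
\end{proof}

\section{Counterexamples}\label{app:examples}

The following examples explain our assumptions and play no part in the proofs. In both, $D$ is the real line, $x=0$, $p=2$ and $h=\eps$ is constant. Moreover $K\ge0$, the functions $f$ and $\delta$ are analytic, $\delta$ is bounded, and every $\zeta_u$ is increasing for $\eps<1$.

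\emph{Omitting the tail condition:} We use a kernel with narrow spikes, following an idea of Skorski \cite{Skorski}. Take the indicator function of the set of $z$ with $\bigl||z|-l^2\bigr|\le l^{-6}$ for some integer $l\ge l_0$. For large $l_0$ its mass and second moment are below one, so adding a suitable multiple of a centred normal density produces an order-$2$ kernel $K$. Let $f$ be the mixture of normal densities with means $l$, standard deviations $l^{-7}$ and weights $6/(\pi l)^2$, for $l\ge1$. This series converges locally uniformly in the complex plane, so $f$ is analytic. Let $\delta=0$ and $\eps=1/m$ for integers $m\to\infty$. Conditions (R) and (A) hold, but
\[
\int_{|y-m|\le m^{-7}}dy\,Wf\ge m\cdot c\,m^{-2}=c\,\eps .
\]
In view of Eq.~\eqref{eq:near}, Eq.~\eqref{eq:mean} fails.

\emph{Omitting the uniform bounds in \textup{(R)}:} Let $K$ and $f$ be standard normal densities, and let $\delta(y)=\sin(y/\eps)$. Substituting $y=\eps t$ gives
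\[
\langle\hat f(0)\rangle=\int dt\,K(t+\eps\sin t)f(\eps t)=f(0)\left(1-\eps\,\mathrm e^{-1/2}\right)+O(\eps^2).
\]
In the same variable, the $j^{\text{th}}$ term of $B_k$ is
\[
\frac{\eps^{j-k}}{k!\,(j-k)!}\,\frac{d^j}{dt^j}\left[f(\eps t)(-\sin t)^{j-k}\right]_{t=0}=O\left(C^j\eps^{j-k}\right).
\]
Hence $B_0+B_2$ equals $f(0)(1-\eps)+O(\eps^2)$ for $M=2$, and $f(0)(1-\eps/2)+O(\eps^2)$ for $M=\infty$. Eq.~\eqref{eq:mean} fails in both cases.

\end{document}
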